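# The Query Complexity of Linear Fairness Notions without Exact Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Brânzei and Nisan showed that three cake cutting problems with no exact protocol need $\Omega(\log\frac1\epsilon)$ queries to approximate, matching their simulation of moving knife procedures. We study how far this extends, for deterministic protocols, a fixed number of players, and fairness notions given by finite unions of polytopes in the players' values.

When the pieces may have any shape, every such notion with no finite exact protocol has query complexity $\Theta(\log\frac1\epsilon)$, even on nearly uniform valuations. With or without restrictions on the number and order of the intervals, every notion with rational coefficients and no bounded exact protocol needs $\Omega(\log\log\frac1\epsilon)$ queries. Two examples show that the second bound is optimal. One of them asks for five intervals in a prescribed order. It is solved by a moving knife and has no finite exact protocol, yet it can be approximated with $O(\log\log\frac1\epsilon)$ queries.

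## 1 Introduction

In cake cutting [Ste48], an interval is divided among players who value its parts differently. The valuations are private, and a protocol learns about them through the cut and evaluate queries of the Robertson–Webb (RW) model [RW98, WS07]. Some fairness notions can be achieved exactly in this way. Envy-freeness has a *finite* protocol, which halts on every instance [BT95], and even a *bounded* one, whose number of queries does not depend on the valuations [AM16, Azi26].

For many other notions there are impossibility theorems. They cover exact division [RW98], connected envy-freeness [Str08], equitability [CP12, PW17], fairness among families [SN19], super envy-freeness [MP25], and proportionality with equal lengths [KRS26]. Such a theorem does not by itself say how many queries are needed to reach error $\epsilon$.

Brânzei and Nisan [BN17] answered this quantitative question for three problems: connected envy-free division among three players, and perfect and equitable division between two players with the fewest cuts. Each has complexity $\Theta(\log\frac1\epsilon)$, and each lower bound has its own self-reducible construction. They also formalized moving knife protocols and simulated them with $O(\log\frac1\epsilon)$ queries, for an abstract fairness notion and densities bounded above and below. Their upper bound is thus general, while their lower bounds concern particular problems.

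Later work on connected envy-freeness found polylogarithmic protocols for up to five players and polynomial lower bounds from seven [HR25, MS26]. These lower bounds rely on the pieces being connected. For pieces of arbitrary shape, the closest result to ours is due to Procaccia and Wang [PW17], who proved that $\epsilon$-equitability needs $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$ queries.

This leaves a general question. If a division cannot be computed exactly, must approximating it cost $\Omega(\log\frac1\epsilon)$ queries? In particular, is the logarithmic simulation optimal whenever a moving knife achieves something that no discrete protocol can?

### 1.1 Our Contribution

We answer the question for *linear* notions, which are defined by weak linear inequalities in the values $V_i(A_j)$, combined with "and" and "or". All protocols are deterministic. The notion, including its numbers of players and pieces, is fixed as $\epsilon\to0$.

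Our first result is that the answer is yes when the shape of the pieces is unrestricted. Every linear notion with no finite exact protocol has query complexity $\Theta(\log\frac1\epsilon)$ (Theorem 4.1). The lower bound holds for densities arbitrarily close to uniform. For these notions, therefore, the simulation of [BN17] cannot be improved, however many extra cuts are allowed. Tight bounds for several concrete notions follow in a few lines each (Corollary 1).

Our second result is a gap theorem that also covers restrictions such as connectedness or a budget of cuts. A linear problem with rational coefficients either has a bounded exact protocol or needs $\Omega(\log\log\frac1\epsilon)$ queries (Theorem 5.1). In fact, a single protocol with $T$ queries whose error is below a threshold doubly exponentially small in $T$ implies an exact protocol with $nT$ queries.

Our third result is that both hypotheses of the first theorem are needed, and that the second theorem is tight. We give two problems for two players, each of complexity $\Theta(\log\log\frac1\epsilon)$. The first asks for five intervals in a prescribed order, and has a moving knife solution but no finite exact protocol (Theorem 6.1). The second has unrestricted pieces, and has a finite exact protocol but no bounded one (Theorem 6.2).

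| Problem | Shape of pieces | Upper bound | Lower bound |
|---|---|---|---|
| Any linear notion with no finite exact protocol | unrestricted | $O(\log\epsilon^{-1})$, after [AG21] | $\Omega(\log\epsilon^{-1})$ (∗) |
| Any rational linear problem with no bounded exact protocol | restricted or not | depends on the problem | $\Omega(\log\log\epsilon^{-1})$ (∗) |
| A relaxation of equitability with no finite exact protocol | five intervals in order | $O(\log\log\epsilon^{-1})$ (∗) | $\Omega(\log\log\epsilon^{-1})$ (∗) |
| A relaxation of perfection with no bounded exact protocol | unrestricted | $O(\log\log\epsilon^{-1})$ (∗) | $\Omega(\log\log\epsilon^{-1})$ (∗) |

*Table 1: What the absence of an exact protocol implies. A star marks a bound obtained here.*

## 2 Model

The cake is $[0,1]$ and there are $n\ge2$ players. Player $i$ has a valuation $V_i$, which is a probability measure with a density. We write $V_i(x,y)$ for the value of $[x,y]$. An instance is *hungry* if all densities are positive.

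A *piece* is a finite, possibly empty, union of intervals. The *vector* of a piece $X$ is $V(X)=(V_1(X),\dots,V_n(X))$, so the whole cake has vector $\mathbf 1=(1,\dots,1)$. The *matrix* of a partition $(A_1,\dots,A_k)$ of the cake has entries $M_{ij}=V_i(A_j)$ and columns $M_j=V(A_j)$. All norms are maximum norms.

### 2.1 Fairness Notions

**Definition 1 (Linear notion).** A *linear notion* $\mathcal F$ is a finite union of closed convex polytopes of nonnegative $n\times k$ matrices with row sums $1$, containing at least one matrix with identical rows. It is *rational* if its polytopes have rational descriptions. A partition is *fair* if its matrix lies in $\mathcal F$, and *$\epsilon$-fair* if its matrix is within distance $\epsilon$ of $\mathcal F$.

The requirement on identical rows only says that identical players can be satisfied.

We use Hoffman's bound [Hof52] in the following form. For every finite system of weak linear inequalities there is a constant $H$ such that, if a point violates each inequality by at most $\eta\le 1/H$, then the system has a solution within distance $H\eta$ of that point. (For an infeasible system this is vacuous, by Farkas' lemma.) In particular, $\epsilon$-fairness agrees with the usual definitions of $\epsilon$-envy-free, $\epsilon$-equitable and $\epsilon$-perfect, up to a constant factor in $\epsilon$.

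A *shape restriction* is a set $\Sigma$ of words over $\{1,\dots,k\}$ that is closed under deleting letters and contains a nonempty word. A partition *respects* $\Sigma$ if the labels of its maximal intervals of positive length, read from left to right, form a word in $\Sigma$. Examples are "at most $C$ cuts", "connected pieces", and "connected pieces in the order $1,\dots,k$". A *linear problem* is a pair $(\mathcal F,\Sigma)$. It is *unrestricted* if $\Sigma$ contains all words.

### 2.2 Query Complexity

We use the RW model as stated in [BN17].

- $\mathrm{Cut}_i(\alpha)$ returns the leftmost $y$ with $V_i(0,y)=\alpha$, and makes $y$ a cut point.
- $\mathrm{Eval}_i(y)$ returns $V_i(0,y)$ for an existing cut point $y$.

The points $0$ and $1$ count as cut points. The intervals between consecutive cut points are *cells*. The output must respect $\Sigma$, and its pieces must be unions of cells. Computation is free.

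The *query complexity* of a problem is the least worst-case number of queries with which an $\epsilon$-fair partition can be found. An *exact* protocol outputs only fair partitions. It is *finite* if it halts on every instance, and *bounded* if its number of queries is at most a constant.

A *round* is a Cut query followed by evaluations of the new point by all other players. Counting rounds instead of queries changes complexities by a factor of at most $n$. We therefore assume that the vectors of all cells are known.

## 3 Simulation of Mixtures

Let the current cells have vectors $c^1,\dots,c^m$. A matrix $M^*$ is a *mixture* of these cells if there are weights $x_{lj}\ge0$ with
$$\sum_j x_{lj}=1\ \text{ for each } l,\qquad \sum_l x_{lj}c^l=M^*_j\ \text{ for each } j. \tag{1}$$
The next lemma alternates halving with linear algebra, following the approach of Alon and Graur [AG21] to measure splitting.

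**Lemma 1.** *Given a mixture $M^*$ of the current cells, a partition whose matrix is within $\epsilon$ of $M^*$ can be found with $O(\log\frac1\epsilon)$ further queries.*

*Proof.* A vertex of the polytope (1) has at most $m+nk$ positive weights. So at most $nk$ cells are *shared*, meaning that they have more than one positive weight. Assign all other cells permanently.

Have every player halve each shared cell to which it gives positive value. Each resulting subcell is worth at most half of its parent to every player. The subcells inherit their parents' weights, so the remaining target is a mixture of them, and we repeat with the subcells alone.

Each repetition takes at most $n^2k$ rounds. After $r$ repetitions there are at most $nk$ shared cells, each worth at most $2^{-r}$ to everyone. Assigning them arbitrarily gives error at most $nk2^{-r}$. ∎

A matrix of $\mathcal F$ with identical rows is a mixture of the single cell $[0,1]$. Hence every unrestricted linear problem has query complexity $O(\log\frac1\epsilon)$.

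## 4 Unrestricted Partitions

**Theorem 4.1.** *An unrestricted linear problem with no finite exact protocol has query complexity $\Theta(\log\frac1\epsilon)$. For every fixed $\delta>0$, the lower bound holds even on instances with piecewise constant densities in $[1-\delta,1+\delta]$.*

A Cut query controls one player's value for the new cell and leaves the other values to the adversary. We first identify the equations that no single cut can enforce. For a subspace $W\subseteq\mathbb R^n$ containing $\mathbf 1$, put
$$W_i=\{z\in W: z_i=0\},\qquad \mathcal N(W,\delta)=\{z\in W:\|z-z_1\mathbf 1\|\le\delta z_1\}.$$
The set $\mathcal N(W,\delta)$ is a polyhedral convex cone around $\mathbf 1$.

**Definition 2 (Rigid equation).** A *rigid equation* on $W$ is a tuple $f=(f_1,\dots,f_k)$ of linear functionals on $W$ such that, whenever $f_j\ne f_{j'}$, the difference $f_j-f_{j'}$ is not identically zero on any $W_i$. For a matrix with columns in $W$, write $f(M)=\sum_j f_j(M_j)$. The matrix is a *proper solution* if $f(M)=0$ and it has two nonzero columns $M_j,M_{j'}$ with $f_j\neq f_{j'}$.

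**Definition 3 (Obstruction).** A notion $\mathcal F$ is *obstructed* if there are a subspace $W\ni\mathbf 1$, a number $\delta>0$ and a finite set $E$ of rigid equations on $W$ such that every $M\in\mathcal F$ with all columns in $\mathcal N(W,\delta)$ is a proper solution of some $f\in E$.

**Lemma 2.** *If an unrestricted linear problem has no finite exact protocol, then its notion is obstructed.*

The proof is in Appendix A. We now fix $W$, $\delta$ and $E$. An obstruction survives a decrease of $\delta$, so we take $\delta\le\frac12$ and at most the value given in the theorem.

The adversary keeps every cell vector $c$ in $\mathcal N(W,\delta)\setminus\{0\}$ and gives the cell length $c_1$. Its answers are then always consistent with the densities $c_i/c_1\in[1-\delta,1+\delta]$. We ignore rounds that return an existing cut point.

There are two difficulties. A cell may drift to the boundary of the cone, where the adversary has little freedom. Also, the cells can be assembled in exponentially many ways, all of which must stay far from fair. Either effect can cost more than a constant factor in one round, so we bound both in an amortized sense.

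The *margin* of $z\in W$ is
$$\mu(z)=z_1-\|z-z_1\mathbf 1\|/\delta .$$
It is nonnegative exactly on $\mathcal N(W,\delta)$. For $\theta\ge0$ it satisfies
$$\mu(\lambda\mathbf 1+\theta z)=\lambda+\theta\mu(z),\qquad |\mu(z)-\mu(z')|\le 3\|z-z'\|/\delta. \tag{2}$$

Suppose a query to player $i$ falls in a cell with vector $c$ and $\mu(c)>0$. It splits the value $c_i$ into $\alpha$ and $c_i-\alpha$, named so that $0<\alpha\le c_i/2$. Put
$$\lambda=\min\{\alpha,\mu(c)/2\},\qquad r=c-\mu(c)\mathbf 1 .$$
If $\lambda=\alpha$, let $\theta=0$. Otherwise $0<\alpha-\lambda\le r_i/2$, and we let $\theta=(\alpha-\lambda)/r_i$. The adversary gives the part worth $\alpha$ the vector
$$a=\lambda\mathbf 1+\theta r+\frac{\delta\lambda}{6}\,\xi,\qquad\text{where }\xi\in W_i,\ \|\xi\|\le1. \tag{3}$$
Then $a_i=\alpha$, as the query requires. The vector $\xi$ will be chosen in Lemma 4.

The *logarithmic length* of a set of positive reals is its measure under $dx/x$.

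**Lemma 3.** *However the vectors $\xi$ are chosen, each answer satisfies $\lambda/2\le\mu(a)\le3\lambda/2$ and $\mu(c-a)\ge\mu(c)/4$. After $T$ rounds, the union of the intervals $[\mu(c),c_1]$, over all cells that have ever existed, has logarithmic length at most $T\ln16$.*

*Proof.* We have $\mu(r)=0$. So for $\xi=0$ the two parts have margins $\lambda$ and $\mu(c)-\lambda$. By (2), the last term of (3) changes each margin by at most $\lambda/2$. Since $\lambda\le\mu(c)/2$, the first claim follows, and all margins remain positive.

The interval of the initial cell is $\{1\}$. The interval of $c-a$ lies in $[\mu(c)/4,c_1]$, which extends the interval of $c$ by logarithmic length $\ln4$. If $\lambda=\mu(c)/2$, the interval of $a$ lies there too. Otherwise $\theta=0$, and the interval of $a$ lies in $[\lambda/2,2\lambda]$. Each round therefore adds at most $2\ln 4$. ∎

**Lemma 4.** *There are a constant $C$ and a rule for choosing the vectors $\xi$ with the following property. After $T$ rounds, for the matrix $M$ of every partition into unions of cells, every $f\in E$, and all $j,j'$ with $f_j\ne f_{j'}$,*
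$$|f(M)|\ \ge\ e^{-CT}\min\{M_{1j},M_{1j'}\}.$$

*Proof.* Give the initial cell the number $0$. When round $t$ splits the cell numbered $p(t)$, the part described by (3) gets the number $t$, and the other part keeps the number $p(t)$. Let $a^t$ be the vector (3) of round $t$.

A labeling $\sigma:\{0,\dots,T\}\to\{1,\dots,k\}$ defines a partition at every time $t\le T$, by labeling the cells present at that time. For $f\in E$, let $X_t=X_t(f,\sigma)$ be the value of $f$ on the matrix of this partition. Then
$$X_t=X_{t-1}+\big(f_{\sigma(t)}-f_{\sigma(p(t))}\big)(a^t). \tag{4}$$
Call round $t$ *active* for $(f,\sigma)$ if $f_{\sigma(t)}\ne f_{\sigma(p(t))}$. The *loss* of an active round is $\ell_t=\max\{1,\mu(a^t)/|X_t|\}$, which is infinite if $X_t=0$. The loss of an inactive round is $\ell_t=1$.

*Choosing the answers.* We use a potential, in the spirit of the method of conditional expectations [ES73]:
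$$\Phi_t=\sum_{f\in E}\ \sum_{\sigma:\{0,\dots,t\}\to\{1,\dots,k\}}\ \prod_{s=1}^t\sqrt{\ell_s(f,\sigma)} .$$
Fix the history and the query of round $t$, addressed to player $i$. Let $\xi$ be uniform in the unit ball of $W_i$.

If the round is active for $(f,\sigma)$, rigidity says that $g=f_{\sigma(t)}-f_{\sigma(p(t))}$ is a nonzero functional on $W_i$. So $g(\xi)$ has a bounded probability density. There are finitely many pairs $(g,i)$, so one bound $K$ serves for all of them. By (3) and (4), $X_t$ is a constant plus $(\delta\lambda/6)g(\xi)$. Since $\mu(a^t)\le3\lambda/2$, for $u\ge1$ we get
$$\Pr[\ell_t>u]\le\Pr\Big[|X_t|<\frac{3\lambda}{2u}\Big]\le\frac{18K}{\delta u}.$$
It follows that $\mathbb E\sqrt{\ell_t}\le B:=1+18K/\delta$.

Each labeling at time $t-1$ has $k$ extensions, so $\mathbb E\,\Phi_t\le kB\,\Phi_{t-1}$. The adversary picks a $\xi$ with $\Phi_t\le kB\,\Phi_{t-1}$. Then $\Phi_T\le k|E|(kB)^T$, and so for $T\ge1$,
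$$\sum_{t=1}^T\ln\ell_t(f,\sigma)=O(T)\qquad\text{uniformly in } f \text{ and }\sigma. \tag{5}$$

*Bounding the final value.* Fix $f$, $j$, $j'$ and the labeling $\sigma$ that gives $M$. Let $\beta=\min\{M_{1j},M_{1j'}\}$. We may assume $\beta>0$, which forces $T\geq1$.

Consider the total length of the cells whose label $h$ has $f_h\ne f_{\sigma(0)}$. It is $0$ at time $0$. It is at least $\beta$ at time $T$, because one of $f_j,f_{j'}$ differs from $f_{\sigma(0)}$. It changes only in active rounds, and then by at most $a^t_1$. So some active round $t_0$ has $a_1^{t_0}\ge\beta/T$.

Choose a constant $D\ge1$ with $|(f_h-f_{h'})(z)|\le Dz_1$ for all $h,h'$ and all $z\in\mathcal N(W,\delta)$. For each active round let
$$I_t=\big[\mu(a^t)/\ell_t,\ 2Da_1^t\big].$$
This interval extends $[\mu(a^t),a^t_1]$ by logarithmic length $\ln\ell_t+\ln 2D$. By Lemma 3 and (5), the union of the $I_t$ has logarithmic length $O(T)$.

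In an active round, $|X_t|$ is at least the left endpoint of $I_t$. In an inactive round, $X_t=X_{t-1}$. Hence
$$\beta/T,\ |X_{t_0}|,\ |X_{t_0+1}|,\ \dots,\ |X_T|$$
is a sequence of positive numbers. We claim that whenever it descends from $y$ to $y'$ in one step, either $[y',y]\subseteq I_t$ for the round $t$ concerned, or $y'\ge y/2$. For the first step the inclusion holds because $\beta/T\le a_1^{t_0}$. For a later step it holds if $y\le 2Da^t_1$. If $y>2Da_1^t$, then (4) gives $y'\ge y/2$.

If $|X_T|<\beta/T$, the descents cover $[\,|X_T|,\beta/T\,]$. So in all cases
$$\ln\frac{\beta}{T|X_T|}\le T\ln2+O(T).$$
Since $X_T=f(M)$ and $\ln T\le T$, the lemma follows. ∎

*Proof (of Theorem 4.1).* The upper bound was shown in Section 3. For the lower bound, take the obstruction from Lemma 2 and run a protocol against the adversary of Lemma 4. Suppose it stops after $T$ rounds with a matrix $M$ within $\epsilon$ of a polytope $P$ of $\mathcal F$. The columns of $M$ lie in $\mathcal N(W,\delta)$.

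Some pieces may be tiny, so we first separate them from the others. Put $\rho=\epsilon^{1/(k+2)}$. One of the $k+1$ intervals $(\rho^{s+1},\rho^s]$, for $1\le s\le k+1$, contains none of the numbers $M_{1j}$. For this $s$, let $\eta=\rho^{s+1}\in[\epsilon,\rho^2]$ and $S=\{j:M_{1j}>\eta\}$. Then $M_{1j}>\eta/\rho$ for all $j\in S$.

Consider the linear system saying that a matrix lies in $P$, has all columns in $\mathcal N(W,\delta)$, and has zero columns outside $S$. The matrix $M$ violates it by $O(\eta)$. There are finitely many such systems, so for small $\epsilon$ Hoffman's bound gives a solution $M'$ with $\|M-M'\|=O(\eta)$.

By the obstruction, $M'$ is a proper solution of some $f\in E$. The two columns that witness this have indices in $S$. Lemma 4 now gives
$$e^{-CT}\eta/\rho\ \le\ |f(M)|\ =\ |f(M)-f(M')|\ =\ O(\eta).$$
Therefore $T\ge\frac{1}{C(k+2)}\ln\frac1\epsilon-O(1)$. ∎

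The lower bound uses only the obstruction, which is often easy to write down.

**Corollary 1.** *With any number of cuts allowed, each of the following has query complexity $\Theta(\log\frac1\epsilon)$, even for densities in $[1-\delta,1+\delta]$ with $\delta>0$ fixed:*

1. *super envy-freeness in the form $V_i(A_j)\le1/n$ for all $i\ne j$, with $n\ge3$;*
2. *envy-freeness together with the single equality $V_1(A_1)=V_2(A_2)$;*
3. *exact division into $k\ge2$ pieces of prescribed positive values, including perfect division;*
4. *equitability.*

*Proof.* In each case we give one rigid equation, which is an obstruction for any $\delta\le\frac12$.

1. Take $W=\{z:2z_3=z_1+z_2\}$. Since $M_{13},M_{23}\le1/n\le M_{33}$, all three equal $1/n$. Use $f_3(z)=z_1-z_2$ and $f_j=0$ for $j\neq3$.
2. Take $W=\{z:z_i=z_1\text{ for all }i\ne2\}$. Envy-freeness forces $M_{1j}=M_{11}$ for all $j\ne2$. Use $f_j(z)=z_1$ for $j\ne2$, and $f_2(z)=-(n-1)z_2$.
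3. Take $W=\mathbb R^n$, $f_1(z)=z_1-z_2$, and $f_j=0$ for $j\neq1$.
4. Take $W=\mathbb R^n$ and $f_j(z)=\gamma_jz_j$, where the $\gamma_j$ are nonzero and sum to zero.

A functional vanishes on $W_i$ exactly when it is a multiple of $z_i$ on $W$. None of the nonzero differences $f_j-f_{j'}$ above is such a multiple, so the equations are rigid. In all four cases, a fair matrix with columns in $\mathcal N(W,\delta)$ has no zero column, so it is a proper solution. ∎

## 5 Restricted Partitions

Theorem 4.1 does not apply when the impossibility is caused by the shape of the pieces, as it is for connected envy-freeness. Nor does it apply to problems that have a finite exact protocol but no bounded one. The next theorem covers both cases. Its form is analogous to the gap theorems of distributed computing [CKP19].

**Theorem 5.1.** *For every rational linear problem there is a constant $h\ge2$ with the following property. If a protocol with at most $T$ queries finds an $\epsilon$-fair partition on all hungry instances, for some $\epsilon<h^{-2^{nT}}$, then there is an exact protocol with at most $nT$ queries for all instances.*

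*Consequently, a rational linear problem with no bounded exact protocol needs $\frac1n\log_2\log_2\frac1\epsilon-O(1)$ queries, even on hungry instances.*

We use a game with $T$ rounds. A position is an ordered list of nonnegative vectors with sum $\mathbf 1$, initially the list $(\mathbf 1)$. In each round the center picks a vector $c$ of the list, a player $i$, and $\alpha\in[0,c_i]$. The adversary picks $a$ with $0\le a\le c$ and $a_i=\alpha$, and $c$ is replaced by $a,\,c-a$.

A labeling of the final list is *admissible* if merging equal adjacent labels gives a word of $\Sigma$. The *cost* is the least distance from $\mathcal F$ to the matrix of an admissible labeling. The center minimizes the cost and the adversary maximizes it.

Write $a=(\theta_1c_1,\dots,\theta_nc_n)$, so that both sides choose from fixed compact sets. By backward induction, the value of a position is a continuous function of the position, and optimal moves exist. Let $e_T$ be the value of the initial position.

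**Lemma 5.** *If a protocol with at most $T$ queries is $\epsilon$-fair on all hungry instances, then $e_T\le\epsilon$. If $e_T=0$, there is an exact protocol with at most $nT$ queries.*

*Proof.* For the first claim, pad the protocol so that it creates exactly $T$ new cut points. Fix $\gamma>0$. A query that creates a new cut point has $\theta_i\in(0,1)$. By continuity, the adversary can choose the other coordinates of $\theta$ in $(0,1)$ so that the value of the position drops by at most $\gamma$. It places the cut at the midpoint of the cell.

All vectors remain positive, so the answers are consistent with a hungry instance. The final cost is then at least $e_T-T\gamma$ and at most $\epsilon$. Let $\gamma\to0$.

For the second claim, follow an optimal strategy of the center. If $0<\alpha<c_i$, one round of real queries supplies a legal move of the adversary. Otherwise ask nothing, and proceed as if the adversary had answered $a=0$ (when $\alpha=0$) or $a=c$. This creates a cell of length zero. At the end some admissible labeling is fair. Its partition respects $\Sigma$, because $\Sigma$ is closed under deleting letters. ∎

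The next lemma uses the control of coefficients in linear quantifier elimination, as in Ferrante and Rackoff [FR75].

**Lemma 6.** *There is a constant $h\geq2$ such that, for every $T$, either $e_T=0$ or $e_T\ge h^{-2^{nT}}$.*

*Proof.* Say that a set has *height* at most $b$ if it is a Boolean combination of finitely many linear inequalities whose coefficients and constant terms are integers of absolute value at most $b$.

Quantifying one variable existentially gives a set of height at most $2b^2$. To see this, pass to disjunctive normal form and apply Fourier–Motzkin elimination, which combines the inequalities in pairs. By complementation, the same holds for a universal quantifier. Thus each quantifier at most squares the quantity $2b$.

Describe a position after $t$ rounds by the $nt$ coordinates $p$ of the proper partial sums of its list. Let $G_t$ be the set of pairs $(p,\epsilon)$ such that $p$ is a position of value at most $\epsilon$.

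The set $\{(M,\epsilon):\operatorname{dist}(M,\mathcal F)\le\epsilon\}$ is a finite union of rational polyhedra, so it has some height $b_0\ge1$. For a fixed labeling, each $M_{ij}$ is an affine function of $p$ whose coefficients and constant term lie in $\{-1,0,1\}$. So $G_T$ has height at most $b=(nk+1)b_0$, whatever the value of $T$.

The set $G_{t-1}$ is a finite union over the center's choices of a vector and a player. Each term is obtained from $G_t$ and inequalities of height $1$ by $n$ quantifiers: an existential one for coordinate $i$ of the new partial sum, and universal ones for its other coordinates.

Hence $G_0=[e_T,\infty)$ has height at most $(2b)^{2^{nT}}$. Its endpoint makes some nonconstant defining inequality tight. So $e_T$ is a ratio of integers of at most that size, and we take $h=2b$. ∎

*Proof (of Theorem 5.1).* By Lemma 5, $e_T\le\epsilon<h^{-2^{nT}}$. By Lemma 6, $e_T=0$, and Lemma 5 gives the exact protocol. If no bounded exact protocol exists, every protocol must therefore have $2^{nT}\ge\log_h\frac1\epsilon$. ∎

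## 6 Moving Knife Protocols

We now relax two problems that moving knives solve exactly. In both, the relaxation cannot be used to obtain a bounded exact protocol, but it makes approximation exponentially faster.

### 6.1 A Relaxation of Equitability

There are two players. Define
$$g(x)=V_1(0,x)-V_2(x,1),\qquad \nu=2V_2-V_1 .$$
A cut at $x$ is equitable when $g(x)=0$. For $x\le y$,
$$g(y)-g(x)=V_1(x,y)+V_2(x,y)=\tfrac12\big(3V_1(x,y)+\nu(x,y)\big). \tag{6}$$
Call $[x,y]$ a *bracket* if $g(x)\le0\le g(y)$.

The *bracket problem* asks for five consecutive intervals, given by cuts $x_1\le x_2\le x_3\le x_4$, such that $I=[x_2,x_3]$ and $J=[x_1,x_4]$ satisfy
$$I\text{ is a bracket},\qquad V_1(J)\ge4V_1(I),\qquad|\nu(J)|\le16\,|\nu(I)|.$$
This is a rational linear problem with two polytopes.

Putting all four cuts at a point $z$ gives a $|g(z)|$-fair partition. So a single knife that slides from $0$ to $1$ and stops when $g=0$ solves the problem exactly. It stops at an equitable cut, as does the two-player case of the equitable procedure in [BN17].

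**Theorem 6.1.** *The bracket problem has no finite exact protocol, even for densities in $[\frac12,61]$. Its query complexity on general instances is $\Theta(\log\log\frac1\epsilon)$.*

The upper bound runs a Newton iteration for $g=0$. Whenever quadratic convergence fails, the failure leads to an exact solution.

**Lemma 7.** *An $\epsilon$-fair partition for the bracket problem can be found with $O(\log\log\frac1\epsilon)$ queries.*

*Proof.* Let $a_t=2^{-2^t}/32$, so that $a_{t+1}=32a_t^2$. Phase $t$ starts with a bracket $B=[x,y]$ such that $V_1(B)\le a_t$. Six bisections by player 1 provide a bracket for phase $0$.

Write $a=a_t$ and $b=32a^2$, and call an interval $K$ *heavy* if $|\nu(K)|>b$. Put $d=-2g(x)/3\ge0$. If $d<V_1(B)$, find $z\in B$ with $V_1(x,z)=d$. Otherwise let $z=y$. One of $[x,z]$ and $[z,y]$ is a bracket; call it $B'$.

*Case 1: neither $B$ nor $B'$ is heavy.* Then $|\nu(x,z)|\le2b$. If $d<V_1(B)$, equation (6) gives $2g(z)=\nu(x,z)$. Otherwise it gives $0\le2g(z)\le\nu(B)$. Either way $|g(z)|\le b$.

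If $b\le\epsilon$, put all four cuts at $z$. If not, shorten $B'$, keeping its endpoint $z$, until player 1 values it at $\min\{b,V_1(B')\}$. By (6), $g$ changes at least as fast as $V_1$, so the result is still a bracket. Start phase $t+1$ with it.

*Case 2: some $K\in\{B,B'\}$ is heavy.* If $V_1(K)=0$, then $I=J=K$ is a solution. Otherwise let $m^*=\lfloor\log_4(1/a)\rfloor$. Define nested intervals $K=J_0\subseteq\dots\subseteq J_{m^*}$ with $V_1(J_m)=4^mV_1(K)$, by growing $K$ to the right as far as possible and then to the left. Each $J_m$ is a bracket, and any one of them can be located with $O(1)$ queries.

Consider the inequality
$$|\nu(J_m)|\ge16^m|\nu(K)| .$$
It holds for $m=0$. It fails for $m=m^*$, because the left side is at most $2$ and the right side exceeds $32a^2/(16a^2)=2$. Binary search finds an $m$ such that it holds at $m$ and fails at $m+1$. Then $I=J_m$ and $J=J_{m+1}$ form an exact solution. The search takes $O(\log m^*)=O(t+1)$ queries.

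There are $O(\log\log\frac1\epsilon)$ phases. Case 1 takes $O(1)$ queries, and Case 2 occurs at most once. ∎

**Lemma 8.** *No finite protocol solves the bracket problem exactly on all instances with densities in $[\frac12,61]$.*

*Proof.* As in Stromquist's impossibility proof [Str08], we keep a unique solution away from the queries. Let $\mathcal K$ be the class of instances in which $V_1$ is uniform and, for the point $x^*$ with $g(x^*)=0$, every interval $X$ satisfies
$$60\int_X(x-x^*)^4dx\ \le\ \nu(X)\ \le\ 120\int_X(x-x^*)^4dx .$$
Since $V_2=(V_1+\nu)/2$, the densities lie in $[\frac12,61]$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact under uniform convergence of the cumulative valuations.

In an instance of $\mathcal K$, every solution has all four cuts at $x^*$. Indeed, $I$ contains $x^*$. If $I$ has length $r>0$, then $\nu(I)\le24r^5$. The interval $J$ contains $x^*$ and has length at least $4r$, so by convexity
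$$\nu(J)\ge 12\cdot2\cdot(2r)^5=768r^5>16\,\nu(I).$$
Thus $r=0$. Then $\nu(J)=0$, and so $J=\{x^*\}$.

The adversary maintains an instance of $\mathcal K$ that is consistent with its answers and has two further properties:

- $x^*$ is not a cut point;
- $\nu$ has density $\theta(x)(x-x^*)^4$ for a step function $\theta$ with values in the open interval $(60,120)$.

It starts with $x^*=\frac12$ and $\theta=80$. It answers according to the current instance unless a Cut query would return $x^*$. Such a query is $\mathrm{Cut}_1(x^*)$ or $\mathrm{Cut}_2(1-x^*)$.

In that case the adversary first picks a nearby point $x'\ne x^*$ in the interior of the same cell, and replaces the density by $\theta(x)(x-x')^4$. It then multiplies this density by a separate constant on each other cell, and on each side of $x'$ within its cell. The constants are chosen so that $\nu(0,y)$ is unchanged at every cut point $y$, and so that $\nu(0,x')=2-3x'$. The last condition says that $g(x')=0$.

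The constants tend to $1$ as $x'\to x^*$, so both properties hold for the new instance if $x'$ is close enough. In the new instance $V(0,x')=(x',1-x')$, so the pending query does not return $x'$.

An exact protocol can never halt against this adversary, because $x^*$ is never a cut point. The instances of $\mathcal K$ consistent with the first $t$ answers form nonempty closed sets that decrease with $t$. By compactness some instance lies in all of them, and on it the protocol runs forever. ∎

*Proof (of Theorem 6.1).* Lemma 8 gives the first claim and Lemma 7 gives the upper bound. Since there is no bounded exact protocol, Theorem 5.1 gives the lower bound. ∎

### 6.2 A Relaxation of Perfection

There are again two players. Put $\Delta=V_2-V_1$. The *scale problem* asks for three pieces $A,X,Y$, of any shape and possibly overlapping, with
$$V_1(A)=\tfrac12,\qquad|\Delta(A)|\le V_1(Y)\le2\Delta(X),\qquad\Delta(Y)\le V_1(Y).$$
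The three pieces generate a partition into eight parts, and the conditions define a single rational polytope of $2\times8$ matrices. Austin's moving knife procedure [Aus82] solves the problem: take a piece $A$ worth $\frac12$ to both players, and $X=Y=\emptyset$.

**Theorem 6.2.** *The scale problem has a finite exact protocol but no bounded one. Its query complexity is $\Theta(\log\log\frac1\epsilon)$.*

*Proof.* *Upper bound.* Let $A$ be a prefix of the cake with $V_1(A)=\frac12$, and let $b=|\Delta(A)|$. If $b\le\epsilon$, output $X=Y=\emptyset$.

Otherwise, for $0\le m\le\lceil\log_2(1/b)\rceil$, let $Y_m$ be a prefix with $V_1(Y_m)=\min\{2^mb,1\}$. Call it *good* if $\Delta(Y_m)\le V_1(Y_m)$. The last prefix is good.

If $Y_0$ is good, output $Y=Y_0$, and let $X$ be whichever of $A$ and its complement has $\Delta=b$. If not, binary search finds an $m$ such that $Y_m$ is not good and $Y_{m+1}$ is. Output $X=Y_m$ and $Y=Y_{m+1}$. This is a solution, since
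$$b\le V_1(Y)\le2V_1(X)<2\Delta(X).$$
The protocol uses $O(\log\log\frac1\epsilon)$ queries. Run with $\epsilon=0$, it is finite and exact.

*No bounded protocol.* For a cell vector $c$, write $\Delta(c)=c_2-c_1$, and call the cell *rich* if $\Delta(c)>c_1$. The adversary keeps all vectors positive. It also maintains numbers $L,H$ such that:

1. the sum of $|\Delta(c)|$ over all cells is less than $L$;
2. every cell is rich or has $c_1>H$;
3. $\Delta(B)\ne0$ for every nonempty proper union $B$ of cells.

Initially $H=\frac12$, and $L>0$ can be as small as we like.

Suppose $H\ge100L$, and put $R=\sqrt{LH}$, so that $10L\le R\le H/10$. Let a query to player $i$ split a cell $c$, with the smaller part worth $\alpha\le c_i/2$ to that player. The adversary first chooses a tentative vector $a$ for this part.

- If $c$ is rich or $\alpha>R$, take $a=(\alpha/c_i)c$. The sum in condition 1 is unchanged, and both parts of a rich cell are rich. If $c$ is not rich, then $c_2\le2c_1$, so both parts have first coordinate at least $\alpha/2>R/2$. Conditions 1 and 2 now hold with $(L,R/2)$.
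- Otherwise, let $a$ be the multiple of $(1,3)$ with $a_i=\alpha$. This part is rich and has $a_1\le R$. The other part has coordinates greater than $H-R>H/2$ and $H-L-3R>0$. The sum in condition 1 grows by at most $2\Delta(a)\le4R$. Conditions 1 and 2 now hold with $(5R,H/2)$.

These conditions are strict, so they survive a small change in the other player's coordinate of $a$. Condition 3 excludes only finitely many values of that coordinate, and the adversary avoids them.

In both cases the new ratio $H/L$ is at least a tenth of the square root of the old one. So for any given $T$, a small enough initial $L$ keeps $H\ge100L$ through $T$ rounds.

Suppose that unions of cells $A,X,Y$ then form a solution. By condition 3, $V_1(Y)\ge|\Delta(A)|>0$. By condition 1, $V_1(Y)\le2\Delta(X)<2L<H$. By condition 2, $Y$ is therefore a nonempty union of rich cells. This gives $\Delta(Y)>V_1(Y)$, a contradiction.

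Hence there is no bounded exact protocol, and Theorem 5.1 gives the lower bound. ∎

## 7 The Stronger Model

The model $RW^+$ of [BN17] allows evaluations and output cuts at arbitrary points.

**Corollary 2.** *Under the hypotheses of Theorems 4.1 and 5.1, the lower bounds $\Omega(\log\frac1\epsilon)$ and $\Omega(\log\log\frac1\epsilon)$ also hold for $RW^+$ protocols that are $\epsilon$-fair on all hungry instances, with no bounds assumed on the densities.*

*Proof.* Both adversaries depend only on the vectors of the cells. Any positive vectors with sum $\mathbf 1$ can be realized by hungry valuations on cells of any positive lengths. So we can treat an evaluation at a new point $y$ as a round in which player 1 halves the cell containing $y$, and place the cut at $y$.

When the protocol stops, choose in each cell a subinterval contained in one output piece, and label the cell by that piece. This labeling is admissible. For any $\gamma>0$, some consistent hungry instance puts all but a $\gamma$ fraction of each cell's value on the chosen subinterval. The labeling is therefore $(\epsilon+\gamma)$-fair for every $\gamma$, and so it is $\epsilon$-fair. Both proofs apply to it. ∎

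## 8 Discussion

For linear notions with unrestricted pieces, the absence of a finite exact protocol determines the dependence of the query complexity on $\epsilon$. For rational problems with shape restrictions, the strongest general consequence is $\Omega(\log\log\frac1\epsilon)$. In particular, the logarithmic bound of [BN17] for connected envy-freeness needs more information about the problem than its impossibility.

The bracket problem prescribes the order of its pieces. We do not know whether a budget of cuts alone allows a linear problem with no finite exact protocol to have complexity $o(\log\frac1\epsilon)$. We also do not know which growth rates between $\log\log\frac1\epsilon$ and $\log\frac1\epsilon$ occur for rational linear problems. Our adversaries are adaptive, and we make no claim about randomized protocols.

## Appendix A: Unrestricted Partitions

**Lemma 2** (restated). *If an unrestricted linear problem has no finite exact protocol, then its notion is obstructed.*

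The proof uses two classical ideas: turning an observed disagreement between players into slack [BT95, RW98], and combining a witness of linear independence with near-exact division [Web99].

*Proof.* Suppose $\mathcal F$ is not obstructed. We construct a finite exact protocol.

The protocol makes a series of attempts. At the start of an attempt, let $W$ be the span of the current cell vectors $c^1,\dots,c^m$; it contains $\mathbf 1$. If a cell with vector outside $W$ appears, the attempt is abandoned and a new one begins. The dimension of $W$ then increases, so there are at most $n$ attempts. It suffices to describe a finite attempt that succeeds if all vectors stay in $W$.

*Step 1: the reachable matrices.* Choose linear functionals $\psi_l$ on $W$ with $z=\sum_l\psi_l(z)c^l$ for all $z\in W$. For a matrix $M$ whose columns lie in $W$ and sum to $\mathbf 1$, the weights
$$x_{lj}=M_{1j}+\psi_l(M_j-M_{1j}\mathbf 1)$$
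satisfy the equations (1). Fix $\delta\in(0,\frac12)$ so small that these weights are nonnegative whenever all columns lie in $\mathcal N(W,2\delta)$. Every such matrix is then a mixture of the current cells, with zero weight on its zero columns.

*Step 2: choosing a target.* For a polytope $P$ of $\mathcal F$ and a set $S$ of labels, let $P_S$ be the polytope of matrices in $P$ whose columns lie in $W$ and vanish outside $S$. Call $(P,S)$ *relevant* if some matrix of $P_S$ has all its columns indexed by $S$ in $\mathcal N(W,\delta)\setminus\{0\}$.

For distinct $j,j'\in S$ and $z\in W$, let $[z]_{jj'}$ be the matrix with $z$ in column $j$, with $-z$ in column $j'$, and with zeros elsewhere. These matrices span the space $Z_S$ of matrices whose columns lie in $W$, vanish outside $S$, and sum to zero.

For a relevant pair, let $U_0\subseteq Z_S$ be the span of the differences of elements of $P_S$. As long as there are $j,j'\in S$ and a player $i$ with
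$$[W_i]_{jj'}\subseteq U_{s-1}\qquad\text{and}\qquad[\mathbf 1]_{jj'}\notin U_{s-1}, \tag{7}$$
set $U_s=U_{s-1}+\mathbb R[\mathbf 1]_{jj'}$. This process ends with a subspace $U_r\subseteq Z_S$.

We claim that $U_r=Z_S$ for some relevant pair. Suppose not, and consider any relevant pair. A real vector space is not a finite union of proper subspaces. So among the linear functionals on matrices that vanish on $U_r$, there is one, $\varphi$, that is not identically zero on $Z_S$, nor on any space $[W_i]_{jj'}$ that is not contained in $U_r$.

Since $\varphi$ vanishes on $U_0$, it has a constant value $b$ on $P_S$. Write $\varphi(M)=\sum_j\varphi_j(M_j)$. For $j\in S$ define $f_j(z)=\varphi_j(z)-bz_1$ on $W$. For $j\notin S$, let $f_j=f_{j_0}$ for a fixed $j_0\in S$. The tuple $f$ has three properties.

- It vanishes on $P_S$, because $\sum_jM_{1j}=1$.
- It is rigid. For $j,j'\in S$ we have $(f_j-f_{j'})(z)=\varphi([z]_{jj'})$. If this vanishes on $W_i$, then $[W_i]_{jj'}\subseteq U_r$. Since the process has ended, also $[\mathbf 1]_{jj'}\in U_r$. As $W=W_i+\mathbb R\mathbf 1$, we get $f_j=f_{j'}$.
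- The $f_j$ with $j\in S$ are not all equal, because $\varphi$ does not vanish on $Z_S$.

Every $M\in\mathcal F$ with columns in $\mathcal N(W,\delta)$ lies in $P_S$ for a relevant pair in which $S$ indexes exactly the nonzero columns of $M$. So $M$ is a proper solution of the equation of that pair. There are finitely many pairs, so $\mathcal F$ is obstructed. This contradiction proves the claim.

Fix a relevant pair with $U_r=Z_S$. The relative interior of $P_S$ is dense in $P_S$. It therefore contains a matrix $M^*$ whose columns indexed by $S$ lie in $\mathcal N(W,2\delta)\setminus\{0\}$. Since $2\delta<1$, all entries of these columns are at least some $w>0$.

*Step 3: reaching the polytope exactly.* Let $\eta>0$ be small. By Step 1 and Lemma 1, applied with the label set $S$, find a partition whose pieces outside $S$ are empty and whose matrix $M$ satisfies $\|M-M^*\|\le\eta$. Then $M-M^*\in Z_S=U_r$.

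For $s=r,r-1,\dots,1$, we modify the partition so that $M-M^*$ moves from $U_s$ into $U_{s-1}$. Let $j,j',i$ be as in (7) for this $s$. There is a unique $\tau$ with
$$M-M^*-\tau[\mathbf 1]_{jj'}\in U_{s-1}.$$
It depends linearly on $M-M^*$, so $|\tau|\le K\|M-M^*\|$ for a constant $K$ that depends only on the chain of subspaces and its defining pairs. If $\tau=0$ there is nothing to do. Otherwise, exchanging $j$ and $j'$ if needed, assume $\tau>0$.

If $M$ is close enough to $M^*$, then $V_i(A_j)\ge w/2$ and $\tau\le w/4$. Player $i$ can then cut from $A_j$ at least $w/(4\tau)$ disjoint pieces, each worth exactly $\tau$ to that player. The entries of their vectors total at most $n$, so one of them, $X$, has $\|V(X)\|\le4n\tau/w$.

Move $X$ from $A_j$ to $A_{j'}$. The new difference from $M^*$ is
$$\big(M-M^*-\tau[\mathbf 1]_{jj'}\big)+[\tau\mathbf 1-V(X)]_{jj'} .$$
It lies in $U_{s-1}$ by (7), because $\tau\mathbf 1-V(X)\in W_i$. The distance to $M^*$ has grown by a factor of at most $1+4nK/w$.

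Throughout the $r$ corrections, the distance to $M^*$ is thus at most $\eta(1+4nK/w)^r$. The quantities $r,K,w$ are known before $\eta$ is chosen, so a small enough $\eta$ makes every correction possible. At the end $M$ lies in $M^*+U_0$, which is the affine hull of $P_S$. Since $M^*$ is in the relative interior of $P_S$, a small enough $\eta$ also gives $M\in P_S\subseteq\mathcal F$. ∎
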